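# When do sales covariances justify single-ticket pricing? Sharp bounds for markups in Poisson resale markets

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Alley et al. price each ticket in a reseller's portfolio separately. They support this choice with a test showing that sales of different tickets have a small average covariance. We ask how much joint pricing can gain when covariances are small, and how much data is needed to rule out a gain. **Academic/practical relevance:** We bound causal cross-price effects using only final sold/unsold outcomes, with no price variation and no parametric choice model. **Methodology:** Unit-demand buyers with arbitrary valuations arrive according to a possibly time-varying Poisson process. The reseller sets static prices between the listed prices and a cap of one. **Results:** Let $\bar\ell$ be the sum of a normalized covariance over all pairs containing a portfolio ticket, divided by the portfolio size. Single-ticket pricing loses at most $\sqrt{8\bar\ell}+5\bar\ell$ per ticket, and the constant $\sqrt8$ is optimal. Suppose next that the reseller holds a fixed share $\alpha$ of the tickets in each of $G$ sufficiently large markets. No procedure based on final sales at listed prices can guarantee to certify a loss below order $\min\{1,(\alpha G)^{-1/4}\}$, even if it knows every single-ticket demand curve. When sale probabilities are bounded away from one, a covariance statistic attains this order up to a factor $\log^{1/4}(e/\alpha)$. **Managerial implications:** Covariances should be summed. Their average is at most $1/(n-1)$ in every such market with $n$ tickets, including markets of perfect substitutes.

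Keywords: Pricing, Stock-out Substitution, Correlation Inequalities, Minimax Lower Bounds

## 1. Introduction

A reseller who raises the price of one ticket may send buyers to another ticket that it owns. Ignoring this effect is convenient, because the pricing problem then splits into one line search per ticket. The trading framework that Alley et al. built for StubHub takes this route. Their Appendix J argues that the joint problem separates when sale indicators are nearly uncorrelated. It reports that the mean covariance between co-listed tickets for the same game is at most 0.0110 in absolute value.

The argument is attractive because covariances can be measured without an experiment or an instrument. Turning it into a guarantee raises three difficulties.

- *Covariance is observational.* It describes fluctuations at fixed prices, whereas a cross-price effect compares two different price vectors.

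- *Substitution is mostly hidden.* A buyer reveals her second choice only if someone has already taken her first. A markup can move her without any earlier buyer.

- *Effects travel through other sellers.* A diverted buyer can take a third party's ticket and displace a later buyer, who then returns to the portfolio.

We resolve these difficulties for static markups in markets with Poisson arrivals and arbitrary unit-demand preferences. Losses are measured per portfolio ticket, in units of the price cap.

**Contributions:**

1. *Sharp bounds from covariances.*

   (a) Theorem 1 bounds the effect of any markup of one ticket on the sales of another, using only the joint law of the two sale indicators. The bound on diverted sales is attained.

   (b) Theorem 2 bounds the loss from single-ticket pricing by $\sqrt{8\bar\ell}+5\bar\ell$. A matching example shows that neither the square root nor the leading constant can be improved.

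2. *Which covariances are needed.*

   (a) The average covariance is small in every large market (Proposition 1).

   (b) At listed prices, covariances inside the portfolio can be exponentially small while the loss stays constant (Proposition 2).

   (c) Normalized covariances inside the portfolio do suffice if they are controlled at every admissible price vector (Theorem 3).

3. *A lower bound for every test.* From final sales at listed prices in $G$ sufficiently large games, the smallest loss that can be certified in the worst case is at least of order $\min\{1,(\alpha G)^{-1/4}\}$, where $\alpha$ is the reseller's share. If sale probabilities are bounded away from one, this is attained up to a factor $\log^{1/4}(e/\alpha)$ (Theorem 4).

**Managerial insights:** In this model, certifying a small loss $\varepsilon$ can take on the order of $1/(\alpha\varepsilon^4)$ games. Adding tickets to each game at a fixed share does not remove this requirement. A small market share is also no guarantee by itself, since Proposition 2 holds for arbitrarily small shares.

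## 2. Literature review

### 2.1. Estimating substitution

Our market is the sample-path model of Mahajan and van Ryzin (2001), with Poisson arrivals and one unit of each product. Anupindi et al. (1998) and Conlon and Mortimer (2013) use stock-outs to estimate substitution, including when stock-out times are unobserved. Wang et al. (2026) study exact likelihood maximization for that problem. These papers fit parametrized models of arrivals and choice.

Nonparametric approaches rely on observed variation in the offered set (Farias et al. 2013, Scheid et al. 2026). Experimental approaches create variation in prices or assortments (Li et al. 2015, Yu et al. 2026). In Theorems 1, 2 and 4, prices and the initial assortment are fixed, the order of sales is unobserved, and the mix of buyers may change arbitrarily over time. We know of no earlier bound on cross-price effects or pricing loss under these conditions.

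### 2.2. Fluctuations and responses

Garnier-Brun et al. (2023) express the Slutsky matrix through consumption fluctuations for agents whose choices follow a Gibbs distribution. This is the closest idea to ours that we know. Their distributional form yields an identity. Here covariances do not determine responses, and we seek the best inequalities.

Talagrand (1996) bounds the covariance of increasing events from below by their influences. Our proofs use the inequalities of Harris (1960) and Loomis and Whitney (1949), together with the structure of stock-outs.

### 2.3. Comparison with Alley et al.

The proposal to justify single-ticket pricing through sales covariances is due to Alley et al. Their separation argument also uses that one ticket's sale probability does not depend on the other's price. That is the property we bound. They estimate covariances with fitted probit models, while we study exact covariances at fixed prices. Our results concern the strength of this kind of evidence. They do not show that single-ticket pricing performs poorly on StubHub.

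## 3. Cross-price effects from final sales

There are $n\ge2$ tickets, each a single unit, with static prices $T=(T_1,\dots,T_n)$. A buyer consists of an arrival time, a valuation vector $v\in\mathbb R^n$, and an order for breaking ties. Ticket $i$ is *acceptable* to her if $v_i\ge T_i$. She buys the available acceptable ticket with the largest surplus $v_i-T_i$, and leaves if there is none.

**Assumption 1.** *Buyers form a Poisson process whose intensity measure is finite, has a nonatomic time marginal, and does not depend on prices.*

This assumption holds throughout. The *mass* of a group of buyers is their expected number. Let $Y_i$ indicate that ticket $i$ sells, and write
$$p_i=P(Y_i=1),\qquad q_i=1-p_i,\qquad q_{ij}=P(Y_i=Y_j=0).$$
The covariance and its normalized version, the *log-lift*, are
$$C_{ij}=q_{ij}-q_iq_j,\qquad \ell_{ij}=\log\frac{q_{ij}}{q_iq_j}\le\frac{C_{ij}}{q_iq_j}.$$
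We display the argument $T$ when needed. Let $\varphi(a)=a-\log(1+a)$. Its inverse on $[0,\infty)$ satisfies
$$\varphi^{-1}(x)\le\sqrt{2x}+x,\tag{1}$$
because $\log(1+y+y^2/2)\le y$ for $y=\sqrt{2x}$.

We begin with a standard sample-path property, of the kind studied by Mahajan and van Ryzin (2001).

**Lemma 1.** *Adding one buyer leaves every sold ticket sold and creates at most one new sale. Withdrawing one ticket has the same effect on the other tickets.*

**Theorem 1 (Cross-price effects).** *Fix a price vector and a ticket $j$. Raise the price of $j$ by any amount, or withdraw $j$, and let $q_i'$ be the new probability that $i\ne j$ is unsold. Then $\ell_{ij}\ge0$ and*
$$\frac{q_i}{1+\varphi^{-1}(\ell_{ij})}\le q_i'\le e^{\ell_{ij}}q_i.\tag{2}$$
*For every value of $\ell_{ij}$, some two-ticket market attains the left inequality. Moreover, $q_i'-q_i\le\ell_{ij}$, and every set $I$ of tickets other than $j$ satisfies*
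$$\sum_{i\in I}(q_i-q_i')^+\le\Big(2\sum_{i\in I}\ell_{ij}\Big)^{1/2}.\tag{3}$$

Appendix A proves both results. The extremal market explains the square root. Let a mass $a$ of buyers prefer $j$ and also accept $i$. Ticket $i$ sells only if two buyers arrive, so $q_i=(1+a)e^{-a}$ and $\ell_{ij}=\varphi(a)\approx a^2/2$. Once $j$ is withdrawn, one buyer suffices and $q_i'=e^{-a}$.

## 4. Revenue loss from single-ticket pricing

Tickets are listed at prices $T^0\in(0,1]^n$. The reseller owns a portfolio $A$ of $m$ tickets. A price vector is *admissible* if $T_i\in[T_i^0,1]$ on $A$ and $T_i=T_i^0$ elsewhere. We allow only markups because a reseller who buys at $T_i^0$ cannot profit from a lower static price.

The portfolio revenue and the single-ticket demand curves are
$$R(T)=\sum_{i\in A}T_ip_i(T),\qquad d_i(t)=p_i(t,T^0_{-i}),\quad t\in[T_i^0,1].$$
Single-ticket pricing chooses any $\hat T_i\in\arg\max_t t\,d_i(t)$ for each $i\in A$. We assume that these maxima are attained. The upper bounds below also hold, with the same proofs, on finite price ladders that start at $T_i^0$. The loss per ticket is
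$$L=\frac1m\Big(\sup_{T\text{ admissible}}R(T)-R(\hat T)\Big)\in[0,1].$$

### 4.1. A sharp guarantee at listed prices

Summing over unordered pairs of distinct tickets, define
$$\bar\ell=\frac1m\sum_{\{i,j\}\cap A\ne\emptyset}\ell_{ij}(T^0).$$

**Theorem 2 (Sharp loss bound).**

(a) *Every market satisfies $L\le\sqrt{8\bar\ell}+5\bar\ell$.*

(b) *For every $m\ge2$, there is a sequence of markets with $\bar\ell\to0$ and $\liminf L/\sqrt{8\bar\ell}\ge\sqrt{1-1/m}$.*

Theorem 1 changes one price at a time, so part (a) needs a further argument. Classify buyers by their preferences at $T^0$ with all tickets available. Those with no acceptable ticket never buy and can be ignored. A buyer is *loyal* if exactly one ticket is acceptable to her, and *flexible* otherwise.

Let $\Pi_j$ be the set of buyers whose first choice is $j$, and let $\mu_j$ be the mass of flexible buyers in $\Pi_j$. Let $E_i$ be the event that $i$ is unsold at $T^0$ when $\Pi_i$ is deleted. The quantity $o_i=-\log P(E_i)$ measures the demand that overflows into $i$.

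**Lemma 2.** *We have $\sum_{j\in A}\varphi(\mu_j)\le m\bar\ell$ and $\sum_{i\in A}o_i\le m\bar\ell$.*

Appendix B proves the lemma and the theorem. It also derives the following version for ordinary covariances, in terms of
$$\theta=\frac1m\sum_{j\in A}\sum_{i\ne j}C_{ij}(T^0).$$

**Corollary 1.** *If $q_i(T^0)\ge c>0$ for every ticket, then $L\le5\sqrt\theta/c$. This remains true if Assumption 1 and the bound $q_i(T^0)\ge c$ hold conditionally on a scalar shock, provided the intensity measure increases with the shock and prices cannot depend on it.*

### 4.2. Which covariances must be measured

**Proposition 1.** *At any prices, $0\le\sum_{i\ne j}C_{ij}\le\sum_ip_i^2$. Hence the mean covariance over all pairs is at most $1/(n-1)$. For every $\varepsilon\in(0,1)$ and all large $n$, there is also a market in which single-ticket pricing earns at most a fraction $\varepsilon$ of the optimal revenue.*

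The mean over all pairs is therefore below 0.0110 in every Poisson market with at least 92 tickets. The data of Alley et al. contain about 6,900 tickets per game. Restricting to co-listed pairs changes little. Covariances are nonnegative, so their mean is at most $1/D$ over any family of pairs in which the average ticket has $D$ partners.

One might instead sum over the reseller's own pairs only. At listed prices this fails.

**Proposition 2.** *There is $c_0>0$ such that, for all large even $m$ and all $n\ge2m$, some market has*
$$T_i^0=p_i(T^0)=\tfrac12\ \text{ for all } i,\qquad \ell_{ij}(T^0)\le e^{-c_0m}\ \text{ for all distinct } i,j\in A,\qquad L\ge\tfrac1{70}.$$

In this market, a buffer of third-party tickets absorbs the overflow at listed prices. A joint markup exhausts the buffer and sends buyers back to the portfolio. Both propositions are proved in Appendix C.

The buffer is exposed if covariances are known at other prices too. Define
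$$\ell^*_{ij}=\sup_{T\text{ admissible}}\ell_{ij}(T),\qquad \ell^*=\frac1m\sum_{\{i,j\}\subseteq A}\ell^*_{ij}.$$

**Theorem 3.** *Every market satisfies $L\le4\sqrt{\ell^*}+2\ell^*$. For every even $m$, there are markets with $\ell^*\to0$ and $\liminf L/\sqrt{\ell^*}\ge1/2$.*

Appendix D gives the proof.

## 5. Certifying single-ticket pricing from data

Fix $G\ge1$, $\alpha\in(0,1]$ and $c\in(0,1/2]$. A *season* consists of $G$ independent markets, one per game, which may differ from each other. Each has $n$ tickets, a portfolio of $m=\lceil\alpha n\rceil$ tickets, and $q_i(T^0)\ge c$ for every ticket. Let $\bar L$ and $\bar\theta$ be the averages of $L$ and $\theta$ over games.

The analyst knows the portfolios, the listed prices, and the exact curve $d_i$ of every ticket. She observes which tickets sold at listed prices. A *certificate* is a statistic $U$ with $P(U\ge\bar L)\ge0.95$ in every season.

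**Theorem 4 (Limits of certification).**

(a) *For all sufficiently large $n$, there is a season with no flexible buyers, and hence with $\bar L=\bar\theta=0$, in which every certificate satisfies*
$$P\Big(U\ge\tfrac1{160}\min\{1,(\alpha G)^{-1/4}\}\Big)\ge0.9.$$

(b) *There is a universal constant $C$ such that, for every $n$, some certificate satisfies, in every season,*
$$P\bigg(U\le\frac Cc\Big[\sqrt{\bar\theta}+\Big(\frac{\log(e/\alpha)}{\alpha G}\Big)^{1/4}\Big]\bigg)\ge0.95.$$

The proof is in Appendix E. At a fixed share, the optimal rate is exactly $G^{-1/4}$. Since the analyst already knows the curves $d_i$, better single-ticket demand estimation cannot improve it.

## 6. Conclusions and discussion

Under Poisson arrivals, small covariances do justify single-ticket markups, provided they are normalized and summed over the right pairs. The resulting guarantee is a square root, and certifying it from data costs a second square root.

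Our results leave a factor $\log^{1/4}(e/\alpha)$ open in Theorem 4 and a constant factor in Theorem 3. Theorem 4(a) is asymptotic in $n$ and its constant is not tuned, so it gives no numerical verdict on a particular season. Our lower-bound examples for the portfolio use time-varying arrivals, apart from the one in Proposition 1. Stationary demand or recorded sale times might permit stronger guarantees.

## References

Alley M, Biggs M, Hariss R, Herrmann C, Li M, Perakis G. Pricing for heterogeneous products: Analytics for ticket reselling. Working paper.

Anupindi R, Dada M, Gupta S (1998) Estimation of consumer demand with stock-out based substitution: An application to vending machine products. *Marketing Science* 17(4).

Chen LHY, Goldstein L, Shao QM (2011) *Normal Approximation by Stein's Method* (Springer).

Conlon CT, Mortimer JH (2013) Demand estimation under incomplete product availability. *American Economic Journal: Microeconomics* 5(4).

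Farias VF, Jagabathula S, Shah D (2013) A nonparametric approach to modeling choice with limited data. *Management Science* 59(2).

Finner H (1992) A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20(4).

Garnier-Brun J, Bouchaud JP, Benzaquen M (2023) Bounded rationality and animal spirits: A fluctuation-response approach to Slutsky matrices. *Journal of Physics: Complexity* 4.

Harris TE (1960) A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

Last G, Penrose M (2017) *Lectures on the Poisson Process* (Cambridge University Press).

Li JQ, Rusmevichientong P, Simester D, Tsitsiklis JN, Zoumpoulis SI (2015) The value of field experiments. *Management Science* 61(7).

Loomis LH, Whitney H (1949) An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society* 55.

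Mahajan S, van Ryzin G (2001) Stocking retail assortments under dynamic consumer substitution. *Operations Research* 49(3).

Scheid A, Wan J, Aridor G, Kallus N, Bibaut A (2026) Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.

Talagrand M (1996) How much are increasing sets positively correlated? *Combinatorica* 16(2).

Wang C, Jiang H, Chen N (2026) Demand estimation with unobserved stockout substitution: Exact likelihood maximization. arXiv:2610.34547.

Yu X, Ma W, Zhao M (2026) Experimental assortments for choice estimation and nest identification. arXiv:2602.16137.

## Appendix A: Proofs of Lemma 1 and Theorem 1

We use the Harris inequality for Poisson processes (Last and Penrose 2017, Chapter 20). It states that $P(\bigcap_kB_k)\ge\prod_kP(B_k)$ for events $B_k$ that are *decreasing*, meaning preserved when points are deleted.

**Proof of Lemma 1.** Consider two runs whose available sets satisfy $S'\subseteq S$ and $|S\setminus S'|\le1$. If the next buyer's choice from $S$ is nothing or lies in $S'$, she acts identically in both. Otherwise she takes the extra ticket from $S$ and at most one ticket from $S'$. The relation between the two sets is preserved in both cases. Apply this from the moment the extra buyer arrives or the ticket is withdrawn. The argument also works if some other ticket has unlimited supply in both runs. ∎

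**Proof of Theorem 1.**

*Step 1: unlimited supply.* Run the market with unlimited copies of $j$ at its original price. Let $B_i$ be the event that $i$ is unsold in this run, and let $u_i=P(B_i)$. On $\{Y_j=0\}$ this run coincides with the original one. Both $B_i$ and $\{Y_j=0\}$ are decreasing, so
$$q_{ij}=P(B_i,\ Y_j=0)\ge u_iq_j,\qquad\text{that is,}\qquad u_i\le e^{\ell_{ij}}q_i.\tag{4}$$

Let $\xi$ be the buyers who take a copy of $j$ in this run, and let $\eta$ be the rest. When run alone, the buyers of $\eta$ make the same choices whether $j$ is unchanged, marked up, or withdrawn. Lemma 1 then gives $q_i,q_i'\le u_i$. With (4), this proves $\ell_{ij}\ge0$ and the right side of (2). It also gives
$$q_i'-q_i\le u_i-q_i\le u_i(1-e^{-\ell_{ij}})\le\ell_{ij}.\tag{5}$$
By Lemma 1, withdrawal makes every $q_i'$ smallest. We therefore assume from now on that $j$ is withdrawn.

*Step 2: a change of measure.* Let $W(\eta)$ be the set of potential buyers who would choose $j$, given the availability that $\eta$ produces at their arrival time. Each finite configuration splits uniquely into a configuration $\eta$ in which nobody chooses $j$ and a configuration $\xi\subseteq W(\eta)$. Conversely, every such pair arises from its union. The Poisson law is a product over points, so given $\eta$, the process $\xi$ is Poisson with the original intensity restricted to $W(\eta)$.

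Given $\eta$, reparametrize time so that $\xi$ has unit rate. Extend $\xi$ to $[0,\infty)$ with dummy buyers who buy nothing. Its first arrival time $\sigma$ is standard exponential and independent of $\eta$.

Let $\xi^-$ be $\xi$ without its first point. Its first arrival has density $xe^{-x}$ instead of $e^{-x}$, and the conditional law of everything else is unchanged. Hence, for bounded $f$,
$$E f(\eta,\xi^-)=E[\sigma f(\eta,\xi)].\tag{6}$$

In the original market, the first buyer of $\xi$ takes $j$, unless she is a dummy. The other tickets therefore sell exactly as they do in the market without $j$ run on $\eta\cup\xi^-$.

*Step 3: the left side of (2).* Let $B_i'\subseteq B_i$ be the event that $i$ is unsold when $j$ is withdrawn. Write $q_i'=P(B_i')=u_ie^{-x}$ with $x\ge0$. The event $B_i$ depends only on $\eta$. Among its subevents of conditional probability $e^{-x}$, the integral of $\sigma$ is largest on $\{\sigma>x\}$. By (6),
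$$q_i=E[\sigma\mathbf 1_{B_i'}]\le u_i(1+x)e^{-x}=(1+x)q_i'.$$
The middle bound and (4) give $\varphi(x)\le\log(u_i/q_i)\le\ell_{ij}$. So $x\le\varphi^{-1}(\ell_{ij})$, as required. The example in Section 3 attains equality.

*Step 4: inequality (3).* In the market without $j$, let $\Gamma(\xi)$ be the number of tickets of $I$ sold to $\eta\cup\xi$, minus the number sold to $\eta$ alone. Put $H=\Gamma(\xi)-\Gamma(\xi^-)$. Lemma 1 gives $H\in\{0,1\}$ and $H\le\Gamma(\xi)$, and $EH$ is the left side of (3). By (5) and (6),
$$\sum_{i\in I}\ell_{ij}\ge\sum_{i\in I}(u_i-q_i)=E\Gamma(\xi^-)=E[\sigma\Gamma(\xi)]\ge E[\sigma H]\ge\tfrac12(EH)^2.$$
The last step holds because $\sigma\ge0$ has density at most one. ∎

## Appendix B: Proofs of Lemma 2, Theorem 2 and Corollary 1

We use the Loomis–Whitney inequality for product probability spaces (Finner 1992). If there are $k$ independent coordinates and the event $B_j$ does not depend on coordinate $j$, then $P(\bigcap_jB_j)^{k-1}\le\prod_jP(B_j)$.

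**Proof of Lemma 2.** The processes $\Pi_1,\dots,\Pi_n$ are independent. Let $E_{ij}\supseteq E_i$ be the event that $i$ is unsold at $T^0$ when both $\Pi_i$ and $\Pi_j$ are deleted. Put
$$\gamma_{ij}=\log\frac{P(E_{ij})}{P(E_i)}\ge0.$$
A ticket sells whenever it is some buyer's first choice. Therefore
$$\{Y_i=0\}=\{\Pi_i=\emptyset\}\cap E_i,\qquad \{Y_i=Y_j=0\}=\{\Pi_i=\Pi_j=\emptyset\}\cap E_{ij}\cap E_{ji}.$$
Independence and the Harris inequality give
$$\ell_{ij}\ge\gamma_{ij}+\gamma_{ji}.\tag{7}$$

Apply Loomis–Whitney to the $n-1$ coordinates $\Pi_j$, $j\ne i$. It gives $P(E_i)^{n-2}\le\prod_{j\ne i}P(E_{ij})$. (For $n=2$ both sides equal one.) Equivalently,
$$o_i\le\sum_{j\ne i}\gamma_{ij}.\tag{8}$$

Next, list the flexible buyers of $\Pi_j$ in order of arrival. Let $D_{ij}$ be the event that none of them after the first has second choice $i$. If $D_{ij}$ fails, such a buyer finds $j$ gone and takes $i$ if it is available. Thus $E_i\subseteq E_{ij}\cap D_{ij}$. The last two events are independent, so $\gamma_{ij}\ge-\log P(D_{ij})$.

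The events $D_{ij}$ are decreasing. Their intersection over $i\ne j$ is the event that $\Pi_j$ has at most one flexible buyer. By the Harris inequality,
$$\sum_{i\ne j}\gamma_{ij}\ge-\log\big((1+\mu_j)e^{-\mu_j}\big)=\varphi(\mu_j).\tag{9}$$
Sum (8) over $i\in A$ and (9) over $j\in A$, and apply (7) to each sum. ∎

**Proof of Theorem 2(a).** Let $d_i^0(t)$ be the probability that some buyer loyal to $i$ has $v_i\ge t$. Put $R^0(T)=\sum_{i\in A}T_id_i^0(T_i)$, $\mu_A=\sum_{i\in A}\mu_i$ and $o_A=\sum_{i\in A}o_i$. We claim that, for admissible prices,
$$d_i^0(t)\le d_i(t)\le d_i^0(t)+\mu_i+o_i,\tag{10}$$
$$R^0(T)\le R(T)\le R^0(T)+\mu_A+2o_A.\tag{11}$$
The lower bounds hold because a willing loyal buyer guarantees a sale.

For the upper bound in (10), suppose that $\Pi_i$ contains no flexible buyer and no loyal buyer with $v_i\ge t$, and that $E_i$ occurs. At prices $(t,T^0_{-i})$, the buyers of $\Pi_i$ buy nothing. The others act as in the run defining $E_i$, so $i$ is unsold. A union bound gives (10), since $1-P(E_i)\le o_i$.

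For the upper bound in (11), let $\eta$ be the buyers whose first choice lies outside $A$. Run $\eta$ alone at $T^0$. Let $S$ be the set of portfolio tickets sold, and let $\eta_S$ be their buyers. By Lemma 1, $i\in S$ implies that $E_i$ fails. Hence $E|S|\le o_A$.

Now use prices $T$, withdraw $S$, and admit only $\eta\setminus\eta_S$ and the buyers loyal to portfolio tickets. Each buyer of $\eta\setminus\eta_S$ repeats her earlier choice. Indeed, by induction she faces the same third-party tickets, and she previously passed over all of $A\setminus S$ at weakly lower prices. So only loyal buyers purchase portfolio tickets in this run.

Restoring $S$ creates no sale outside $S$. Restoring $\eta_S$ and the flexible buyers of $\Pi_j$, $j\in A$, creates at most one sale per buyer. Prices are at most one, which proves (11).

Finally, (10), (11) and the optimality of each $\hat T_i$ give
$$R(\hat T)\ge R^0(\hat T)\ge\sum_{i\in A}\hat T_id_i(\hat T_i)-\mu_A-o_A\ge R^0(T)-\mu_A-o_A\ge R(T)-2\mu_A-3o_A.$$
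Lemma 2 and convexity of $\varphi$ give $\mu_A/m\le\varphi^{-1}(\bar\ell)$ and $o_A/m\le\bar\ell$. Now apply (1). ∎

**Proof of Theorem 2(b).** The reseller owns all tickets: $s=m-1$ *senders* and one *hub*. Let $a\to0$, and list every ticket at $\varepsilon=sa^2$. Here and below, unspecified valuations are zero. Buyers arrive in three consecutive phases.

1. A mass $\log(1/a)$ of buyers value the hub at $\varepsilon$.
2. For each sender $j$, a mass $a$ of buyers value both $j$ and the hub at $1-\delta$, and break ties toward $j$.
3. For each sender, buyers value it at $1$, with mass chosen so that at least one arrives with probability $\pi=\sqrt a$. In addition, a mass $1$ of buyers value the hub at $2\varepsilon$.

Suppose only sender $j$ is marked up, to $t\in(\varepsilon,1-\delta]$. Its phase-2 buyers now prefer the hub, but the hub sells in phase 1 with probability $1-a$. So $d_j(t)=\pi+\rho$, where $\rho$ does not depend on $t$ or $\delta$, and
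$$(1-\pi)(1-a)(1-e^{-a})\le\rho\le a.$$
Set $\delta=(1-a)\rho/(\pi+\rho)$. Then $\delta\to0$, $\pi\delta\sim a$, and $(1-\delta)(\pi+\rho)>\pi>\varepsilon$. Since $d_j=\pi$ on $(1-\delta,1]$, we get $\hat T_j=1-\delta$.

When only the hub is repriced, it earns at most $\varepsilon$ at its listed price and at least $2\varepsilon(1-e^{-1})>\varepsilon$ at price $2\varepsilon$. Its sale probability is constant on $(\varepsilon,2\varepsilon]$. Above $2\varepsilon$ it sells only if some sender has two phase-2 buyers, which has probability at most $\varepsilon/2$. Its single-ticket price is therefore $2\varepsilon$.

Under $\hat T$, the hub survives phase 1 and the first phase-2 buyer takes it. The expected number of further phase-2 buyers is $O(a^2)$, so
$$R(\hat T)\le(1-\delta)s\pi+O(a^2).$$
Pricing the senders at $1$ and the hub at $1-\delta$ earns $s\pi+(1-\delta)(1-e^{-sa})$. Hence $mL\ge(2-o(1))sa$.

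At listed prices the senders sell independently. The hub is unsold exactly when it has no loyal buyer and each sender has at most one phase-2 buyer. Its log-lift with each sender is thus $\varphi(a)$. So $\bar\ell\sim sa^2/(2m)$, and the claim follows. ∎

**Proof of Corollary 1.** We have $\bar\ell\le\theta/c^2$ and $\min\{1,\sqrt{8x}+5x\}\le5\sqrt x$. This proves the first statement.

With a shock $\omega$, (10) and (11) hold conditionally and can be averaged. By Jensen's inequality, Theorem 2(a) then holds with $E\bar\ell(\omega)\le E\theta(\omega)/c^2$ in place of $\bar\ell$. Each $p_i(\omega)$ is increasing by Lemma 1, so $\operatorname{Cov}(p_i(\omega),p_j(\omega))\ge0$. The law of total covariance gives $E\theta(\omega)\le\theta$. ∎

## Appendix C: Proofs of Propositions 1 and 2

Let $N_I=\sum_{i\in I}Y_i$, and let $N$ be the total number of sales.

**Lemma 3.** *For every set $I$, $\operatorname{Var}(N_I)\le EN$ and $P(|N_I-EN_I|>x)\le2e^{-x^2/(4n)}$ for all $x\ge0$.*

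*Proof.* Let $X_t$ be the conditional mean of $N_I-EN_I$ given the arrivals up to time $t$. This bounded martingale has finite variation and is continuous between purchases. At each of the $N\le n$ purchases it jumps by some $\Delta\in[0,1]$, by the coupling in Lemma 1. Thus $\operatorname{Var}(N_I)=E\sum\Delta^2\le EN$.

For $|\lambda|\le1/2$, the stochastic exponential of $\lambda X$ is $\exp(\lambda X_t-\sum\varphi(\lambda\Delta))$, with the sum over jumps up to $t$. It is a nonnegative local martingale, and $\varphi(\lambda\Delta)\le\lambda^2$. Hence $Ee^{\lambda(N_I-EN_I)}\le e^{n\lambda^2}$. For $x\le n$, take $\lambda=\pm x/(2n)$. For $x>n$ the probability is zero. ∎

**Proof of Proposition 1.** Covariances are nonnegative by Theorem 1. By Lemma 3,
$$\sum_{i\ne j}C_{ij}=\operatorname{Var}(N)-\sum_ip_iq_i\le\sum_ip_i^2.$$

For the example, let the reseller own all tickets, listed at $\varepsilon$. A mass $n/2$ of buyers value every ticket at $1$ and break ties uniformly at random. Then $d_i(\varepsilon)\to1/2$. A ticket marked up alone sells only if at least $n$ buyers arrive, which has vanishing probability. So $\hat T=T^0$ for large $n$. Pricing every ticket at $1$ makes the same sales and earns $1/\varepsilon$ times as much. ∎

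**The buffer market.** Fix $a\in(0,1/4]$ and let $s\to\infty$. There are $s$ *senders*, $s$ *receivers*, and $n_0=n-2s$ *background* tickets. A set of $K=\lfloor as/2\rfloor$ background tickets forms the *buffer*. The portfolio contains all senders and receivers, and possibly some background tickets. Every ticket is listed at $1/2$.

In phase 1, each sender $j$ receives $F_j\sim\text{Poisson}(a)$ buyers. They value $j$, the buffer and the receivers at exactly $1/2$. They rank $j$ first, then the buffer in uniformly random order, then the receivers in uniformly random order. The overflow from the senders is $M=\sum_j(F_j-1)^+$. Since $E[F_j(F_j-1)]=a^2$,
$$e_1:=E(F_j-1)^+\le a^2/2,\qquad e_2:=\operatorname{Var}\big((F_j-1)^+\big)\le a^2.$$
By a Chernoff bound, $P(M>K)$ is exponentially small in $s$.

Every ticket survives phase 1 with probability at least $3/4-o(1)$. In phase 2, give each ticket loyal buyers, with mass chosen to make $q_i=1/2$ exactly. The probability of having no loyal buyer is then:

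- $e^a/2$ for a sender;
- $b_s=K/(2E(K-M)^+)$ for a buffer ticket, with $b_s\to b\in[1/2,2/3]$;
- $1/2$ for any other background ticket;
- $1/2$ plus an exponentially small term for a receiver.

Loyal buyers value their ticket at $1/2$, except that those of senders value it at
$$w=\frac{1-1/s}{4-2e^a},$$
which lies in $(1/2,1)$ for large $s$. A sender earns $1/4$ at its listed price and $(1-1/s)/4$ at $w$, its best higher price. Other tickets earn nothing above $1/2$. Hence $\hat T=T^0$. Also, the curves $d_i$ do not depend on which tickets form the buffer.

Now raise every sender's price to $w$. The senders lose $1/4$ in total. The overflow rises to $\sum_jF_j=as+O_P(\sqrt s)$, and background sales do not fall. The expected number of receivers sold in phase 1 rises from $o(s)$ to $as/2+o(s)$. Each such sale adds revenue $1/2$ when the receiver has no loyal buyer, which happens independently with probability at least $1/2$. Therefore
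$$mL\ge(1-o(1))\,as/8,\tag{12}$$
uniformly in $n_0\ge K$ and in the location of the buffer.

**Proof of Proposition 2.** Take $a=1/4$ and $m=2s$. Then (12) gives $L\ge1/64-o(1)$. On $\{M\le K\}$, each sender's sale is determined by its own buyers, and each receiver's sale by its own loyal buyers. These groups are independent. So for distinct $i,j\in A$, we have $\ell_{ij}\le4C_{ij}\le12P(M>K)$. ∎

## Appendix D: Proof of Theorem 3

Fix an admissible $T$. For $S\subseteq A$, let $T^S$ equal $T$ on $S$ and $T^0$ elsewhere. Include each ticket of $A$ in $S$ independently with probability $x$, and set
$$h_i(x)=E\,p_i(T^{S\cup\{i\}}).$$
This polynomial has $h_i(0)=d_i(T_i)$ and $h_i(1)=p_i(T)$. For $x\in(0,1)$,
$$h_i'(x)=\frac1x\sum_{j\in A\setminus\{i\}}E\Big[\mathbf 1\{i\in S\}\big(p_i(T^{S\cup\{j\}})-p_i(T^{S\setminus\{j\}})\big)\Big].$$

Put $\kappa_j=\sum_{i\in A\setminus\{j\}}\ell^*_{ij}$, so that $\sum_{j\in A}\kappa_j=2m\ell^*$. Apply Theorem 1 at the prices $T^{S\setminus\{j\}}$. The bound $q_i'-q_i\le\ell_{ij}$ gives $h_i'(x)\ge-\kappa_i$. Inequality (3) with $I=S\setminus\{j\}$, followed by Jensen's inequality, gives
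$$\sum_{i\in A}T_ih_i'(x)\le\frac1x\sum_{j\in A}\sqrt{2x\kappa_j}\le\frac{2m\sqrt{\ell^*}}{\sqrt x}.$$
Integrating over $x$ yields
$$-2m\ell^*\le R(T)-\sum_{i\in A}T_id_i(T_i)\le4m\sqrt{\ell^*}.$$
Use the right inequality at an arbitrary $T$ and the left one at $\hat T$ to obtain the bound on $L$.

For the example, take $m/2$ independent copies of the following two-ticket market, with both tickets owned and listed at $1/2$. First, a mass $a$ of buyers value both $j$ and $i$ at $1/2$ and prefer $j$. Later, a mass $\log2-a$ of buyers value only $j$, at $w=(1-a^2)/(4-2e^a)$.

For small $a$, single-ticket pricing keeps both listed prices. Raising $j$ to $w$ costs $a^2/4$ on $j$ and gains $ae^{-a}/2$ on $i$. So $L\ge(1-o(1))a/4$ as $a\to0$. The log-lift of the pair is $\varphi(a)$ at listed prices. It is zero at all other admissible prices, where no buyer accepts both tickets. Hence $\ell^*\sim a^2/4$. ∎

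## Appendix E: Proof of Theorem 4

**Part (a).** Let $a=\frac14\min\{1,(\alpha G)^{-1/4}\}$ and $s=\lfloor m/4\rfloor$. As $n\to\infty$, we have $s/n_0\to r\le\alpha/2$.

*Step 1: two hypotheses.* Under the alternative, every game is a buffer market. Its buffer is a uniformly random $K$-subset of the background, drawn independently across games. By (12), every realization is a season with $\bar L\ge a/40$ for large $n$.

Under the null, all buyers are loyal. Each sender has mass $a$ at value $1/2$ and mass $\log2-a$ at value $w$, where $w$ is as in the buffer market. Every other ticket has mass $\log 2$ at value $1/2$. The curves $d_i$ agree with those of the alternative, and the sale indicators are independent fair coins.

It suffices to show that the two laws of the data are within $0.05$ in total variation. A certificate is at least $a/40$ with probability at least $0.95$ under the alternative, and hence with probability at least $0.9$ under the null.

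*Step 2: a Gaussian limit.* In one game, both laws are invariant under permutations within the senders, the background, and the receivers. So the three counts of unsold tickets are sufficient. Add independent uniform noise on $(-1/2,1/2)$ to each count, which rounding reverses. Then standardize each count by its null mean and standard deviation.

Under the alternative, condition on the buffer and on phase 1. The three counts are then independent sums of independent Bernoulli variables. Such a sum with variance $\sigma^2$ is within $O(1/\sigma)$ in total variation of the rounded normal law with the same mean and variance (Chen et al. 2011, Chapter 7). After the noise is added, it is within $O(1/\sigma)$ of the normal law itself.

Let $S_0=\#\{j:F_j=0\}$. Up to $o_P(1)$ terms, the standardized conditional moments are as follows.

| Group | Conditional mean | Conditional variance |
|---|---|---|
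| Senders | $e^a(S_0-se^{-a})/\sqrt s$ | $2-e^a$ |
| Background | $-2b(M-se_1)/\sqrt{n_0}$ | $1-2be_1r$ |
| Receivers | $0$ | $1$ |

For the first row, the count is $\text{Bin}(S_0,e^a/2)$. For the second, on $\{M\le K\}$ it is $\text{Bin}(K-M,b_s)+\text{Bin}(n_0-K,1/2)$, and $2b_s(K-se_1)=K+o(1)$.

The conditional means are jointly asymptotically normal by the central limit theorem. The limiting conditional variances are positive. A nondegenerate normal law depends continuously on its parameters in total variation. Using a Skorokhod representation of the parameters, we conclude that the standardized vector converges in total variation to $N(0,\Sigma)$. Under the null it converges to $N(0,I)$.

*Step 3: the distance.* We have $\operatorname{Var}(S_0)=se^{-a}(1-e^{-a})$ and $\operatorname{Cov}(S_0,M)=-se^{-a}e_1$. So $\Sigma-I$ vanishes except for
$$\Sigma_{12}=\Sigma_{21}=2be_1\sqrt r,\qquad \Sigma_{22}-1=r(4b^2e_2-2be_1).$$
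These are at most $\frac23a^2\sqrt r$ and $2a^2r$ in absolute value. Since $r\le\alpha/2\le1/2$,
$$\|\Sigma-I\|_F^2\le3ra^4\le\tfrac32\alpha a^4.$$
The eigenvalues $\lambda_k$ of $\Sigma-I$ therefore lie in $[-1/2,1/2]$, and
$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,I)\big)=\tfrac12\sum_k\varphi(\lambda_k)\le\tfrac12\|\Sigma-I\|_F^2\le\alpha a^4.$$
Over $G$ games the divergence is at most $G\alpha a^4\le1/256$. By Pinsker's inequality, the limiting total variation distance is at most $512^{-1/2}<0.05$. ∎

**Part (b).** Below, $C_1,C_2,\dots$ are universal constants. In each game put $X=N_A-EN_A$, $W=N-EN$, and
$$V=\frac1m\Big(XW-\sum_{i\in A}p_iq_i\Big).$$
The analyst can compute $V$ because $p_i=d_i(T_i^0)$. We have $EV=\theta$. Since covariances are nonnegative, $EX^2\le m(1+\theta)$.

By Lemma 3, $EX^8$ and $EW^8$ are $O(n^4)$. Take $x^2=8n\log(e/\alpha)$ and split according to whether $|W|\le x$. The Cauchy–Schwarz inequality gives
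$$E[X^2W^2]\le x^2EX^2+C_1n^2e^{-x^2/(8n)}\le C_2\,mn(1+\theta)\log(e/\alpha).$$

Let $\varepsilon^2=\log(e/\alpha)/(\alpha G)$. If $\varepsilon>1$, take $U=1$. Otherwise, let $\bar V$ be the average of $V$ over games. Its variance is at most $C_2(1+\bar\theta)\varepsilon^2$. By Chebyshev's inequality, with probability at least $0.95$,
$$|\bar V-\bar\theta|\le C_3\varepsilon\sqrt{1+\bar\theta}\le\bar\theta/2+C_4\varepsilon.$$
On this event, $\bar\theta\le2(\bar V+C_4\varepsilon)\le3\bar\theta+4C_4\varepsilon$. Corollary 1 and Jensen's inequality give $\bar L\le5\sqrt{\bar\theta}/c$. Hence
$$U=\frac5c\sqrt{2(\bar V+C_4\varepsilon)^+}$$
is a certificate and satisfies the stated bound. ∎
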